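# Spurious roots of the Bianco and Yohai equation for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Haesbroeck linked the existence of the Bianco and Yohai estimator to the tail of its bounded loss function $\rho$. We ask which tails make the estimator the only solution of its estimating equation in the whole parameter space. We consider large samples from a logistic model with an intercept and a fixed number $p$ of covariates, whose density is continuous and decays at least exponentially. Under mild regularity of $\rho$, the critical tail is $\rho'(t)\approx t^{-1-1/(p+1)}$. For heavier tails the root is unique with probability tending to one. For lighter tails the number of local minima tends to infinity. At the critical tail, the spurious roots form an asymptotically Poisson number of groups, with an explicit mean. For the loss of Croux and Haesbroeck, the local minima produce of the order of $n^p$ different classifications of the sample.

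**Keywords:** Robust Estimation, Logistic Regression, Multiple Roots, Poisson Approximation.

**AMS subject classification:** 62F35, 62J12, 60D05.

## 1 Introduction

Consider independent copies $(x_i,y_i)$, $1\le i\le n$, of a pair in $\mathbb R^p\times\{0,1\}$ with
$$\mathbb P(y_i=1\mid x_i)=F(z_i^\top\gamma_0),\qquad z_i=(1,x_i^\top)^\top,\qquad F(s)=1/(1+e^{-s}).$$
A parameter $\gamma=(\alpha,\beta^\top)^\top$ has $q=p+1$ components. We put $\varepsilon_i=2y_i-1$ and $v_i=\varepsilon_iz_i$. The *margin* $u_i=v_i^\top\gamma$ is negative when $\gamma$ misclassifies observation $i$.

Given a bounded loss $\rho$, the estimator of Bianco and Yohai (1996), BY for short, minimizes $L_n(\gamma)=\sum_i\phi(-u_i)$, where
$$\phi(s)=\rho(\ln(1+e^s))+G(F(s))+G(F(-s))-G(1),\qquad G(t)=\int_0^t\rho'(-\ln u)\,du .$$
It is therefore a root of
$$\sum_{i=1}^n\psi(-u_i)\,v_i=0,\tag{1.1}$$
where
$$\psi(s)=\phi'(s)=F(s)w(s),\qquad w(s)=F(s)\rho'(\ln(1+e^{s}))+F(-s)\rho'(\ln(1+e^{-s})).\tag{1.2}$$

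Croux and Haesbroeck (2003) observed that the minimum may fail to exist when $\rho'$ vanishes too fast. To secure existence for overlapping samples, they proposed
$$\rho'(t)=\exp\big(-\sqrt{\max(t,d)}\,\big),\qquad d>0.\tag{1.3}$$
They also pointed out that (1.1) can have several roots. Their algorithm seeks a local minimum and relies on a good starting value to find the right one. This suggests a second question about the same tail: can a bounded $\rho$ be chosen so that there is no wrong root to find?

Uniqueness is well understood on bounded regions. Clarke (1983) gave general conditions for local uniqueness of M-estimators. Mei, Bai and Montanari (2018) proved that least squares logistic regression, which is the case $\rho(t)=1-e^{-t}$, has a single local minimum in a fixed ball when $n$ is large compared with $p\ln p$. In the other direction, Sontag and Sussmann (1989) and Auer, Herbster and Warmuth (1996) built special data sets on which a sigmoid fit has spurious local minima. When $p$ is proportional to $n$, critical points have been studied through the Kac–Rice formula (Maillard, Ben Arous and Biroli 2020; Montanari and Saeed 2026). The closest result in spirit is that of Reeds (1985): the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. We know of no earlier criterion on a bounded loss for uniqueness of the root of (1.1) over all of $\mathbb R^q$.

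This paper gives such a criterion for fixed $p$ and continuous, light-tailed covariates, and describes what happens when it fails. The false maxima of Reeds are caused by extreme observations. Ours are caused by groups of ordinary observations lying almost on a common hyperplane.

Section 2 states the criterion, and Section 3 gives limit theorems for the spurious solutions. Section 4 discusses the choice of $\rho$. All proofs are in the Appendix.

## 2 Uniqueness of the root

Throughout, $p\ge1$ and $\gamma_0$ are fixed, $n\to\infty$, and the following conditions hold.

**(A)** The function $\rho$ is bounded and $\rho(0)=0$. Its derivative is continuous, bounded, nonnegative, and positive on $[0,\ln2]$.

**(B)** The covariates have a continuous density $f$ with $f(x)\le Ce^{-c\|x\|}$ for some $c,C>0$.

Condition (B) covers nondegenerate normal covariates. Condition (A) covers (1.3), least squares, and the original BY loss with tuning constant above $\ln2$. It implies that $\psi$ is positive, continuous and bounded, and that
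$$\psi(-s)=e^{-s}\psi(s).\tag{2.1}$$

We write *whp* for "with probability tending to one". A root or local minimum is called *spurious* if $\|\gamma-\gamma_0\|>1$. The radius is immaterial by Lemma 1 of the Appendix, which also shows that whp no spurious root is a global minimum.

**Proposition 1.** *Assume (A) and (B).*

1. *If $t^{1+1/q}\rho'(t)\to\infty$ as $t\to\infty$, then whp there is no spurious root. If moreover $\rho$ has a bounded continuous second derivative, then whp (1.1) has exactly one solution in $\mathbb R^q$, and it is the global minimum of $L_n$.*
2. *If $t^{1+1/q}\rho'(t)\to0$, then the number of spurious local minima of $L_n$ tends to infinity in probability.*

The exponent has a simple heuristic explanation. Suppose that $q$ observations can be classified correctly only by hyperplanes passing very close to them, say at distance $\delta$. These observations favour a parameter with norm at least of order $1/\delta$. If $\rho'(t)\approx t^{-1-a}$, the misclassified observations pull such a parameter back with a total force of order $n\delta^a$. Among all groups of $q$ observations, the smallest $\delta$ is of order $n^{-q}$. The pull thus overcomes every group when $n^{1-qa}\to\infty$. The main task in the proof is to exclude all other mechanisms.

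## 3 Number of spurious solutions

The *contact set* of $\gamma$ consists of the $q$ observations with the smallest values of $|u_i|$, ties being broken by index. We group solutions by their contact sets. Let $N_n$ be the number of different contact sets of spurious roots, and $N_n^{\min}\le N_n$ the corresponding number for spurious local minima.

Some geometry is needed to state the limit. Let $J$ be a set of $q$ affinely independent observations in which both responses occur. There is a unique triple $(\xi,h,\delta)$ with $\|\xi\|=1$ and $\delta>0$ such that the signed distances
$$m_i=\varepsilon_i(\xi^\top x_i-h)$$
equal $\delta$ for all $i\in J$. We can then write
$$x_j=\pi_j+(h+\varepsilon_j\delta)\xi,\qquad \pi_j\in\xi^\perp,\quad j\in J.\tag{3.1}$$
We call $\delta$ the *width* and $\omega=(\xi,h,(\varepsilon_j,\pi_j)_{j\in J})$ the *shape* of $J$. Let $D(\omega)>0$ be the absolute determinant of the $q\times q$ matrix with rows $(1,\pi_j^\top,\varepsilon_j)$, where $\pi_j$ is written in an orthonormal basis of $\xi^\perp$. Define $\tau=\tau(\omega)\in\mathbb R^q$ by
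$$\sum_j\tau_j\varepsilon_j=0,\qquad\sum_j\tau_j\varepsilon_j\pi_j=0,\qquad\sum_j\tau_j=1 .$$
We call $J$ a *trap* if all $\tau_j$ are positive. The convex hulls of its two response groups then face each other at distance $2\delta$.

Let $f_\pm(x)=f(x)F(\pm z^\top\gamma_0)$. On the open set $\mathcal S$ of shapes of traps, consider the finite nonzero measure
$$\nu(d\omega)=\frac1{q!}\,D(\omega)\prod_jf_{\varepsilon_j}(\pi_j+h\xi)\,d\omega .$$
Here $d\omega$ is surface measure in $\xi$, Lebesgue measure in $h$ and the $\pi_j$, and counting measure in the $\varepsilon_j$. For $p=1$, we sum over $\xi=\pm1$ and there are no $\pi_j$. Finally, for $0<a<1$ put
$$B(\omega)=\mathbb E\big[\,|m|^{-a}\,1(m<0)\big],\qquad
\Theta(\omega)=\sup_{u\in\mathbb R^q:\ \tau^\top u>0}\ (\tau^\top u)^{1+a}\min_j\frac{\psi(-u_j)}{\tau_j},$$
where $m=\varepsilon(\xi^\top x-h)$ is computed for a new observation. The quantity $B$ measures the pull of the sample, and $\Theta$ the largest pull that the trap can resist.

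**Proposition 2.** *Assume (A), (B) and $t^{1+a}\rho'(t)\to\ell\in(0,\infty)$, where $1/q\le a<1$. Then*
$$\Lambda=\int_{\mathcal S}\Big(\frac{\Theta}{\ell B}\Big)^{1/a}d\nu$$
*is positive and finite, and the following hold.*

1. *If $a=1/q$, then $N_n=N_n^{\min}$ whp, and $N_n$ converges in law to a Poisson variable with mean $\Lambda$. In particular, the probability that there is no spurious root tends to $e^{-\Lambda}$.*
2. *If $a>1/q$, then $N_n/n^{q-1/a}$ and $N_n^{\min}/n^{q-1/a}$ both tend to $\Lambda$ in probability.*

For $p=1$ we have $\tau=(1/2,1/2)$ and $\Theta=2\max_{u>0}u^{1+a}\psi(-u)$, so that
$$\Lambda=2\Big(\frac\Theta\ell\Big)^{1/a}\int f_+(h)f_-(h)\big\{B_+(h)^{-1/a}+B_-(h)^{-1/a}\big\}\,dh,$$
with $B_\pm(h)=\int_0^\infty s^{-a}\{f_+(h\mp s)+f_-(h\pm s)\}\,ds$.

The exponent $q-1/a$ increases to $p$ as $a$ increases to 1. The losses in common use have much lighter tails, and for them we count classifications. Let $\Pi_n$ be the number of different sets $\{i:z_i^\top\gamma>0\}$ obtained from spurious local minima $\gamma$. All parameters together give at most $2\sum_{k\le p}\binom{n-1}k$ such sets (Cover 1965), so $\Pi_n=O(n^p)$. This order is attained.

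**Proposition 3.** *Assume (A), (B) and $\int_0^\infty t\rho'(t)\,dt<\infty$. For every $\eta>0$ there is $c>0$ such that $\liminf_n\mathbb P(\Pi_n\ge c\,n^p)\ge1-\eta$.*

With the loss (1.3), a positive fraction of all linear classifications of the sample is thus produced by local minima of $L_n$. This happens although the model is correct and there is no contamination.

## 4 Choice of the loss function

The family $\rho'(t)=(1+t)^{-1-a}$ displays all the regimes, as Table 1 shows.

Table 1: *Large-sample behavior for $\rho'(t)=(1+t)^{-1-a}$ under (B).*

| Tail exponent | Spurious solutions |
|---|---|
| $0<a<1/(p+1)$ | none, whp |
| $a=1/(p+1)$ | Poisson$(\Lambda)$ contact sets |
| $1/(p+1)<a<1$ | about $\Lambda n^{p+1-1/a}$ contact sets |
| $a>1$ | order $n^p$ classifications |

No power tail gives uniqueness for all $p$. The bounded loss
$$\rho(t)=1-\frac1{\ln(e+t)}\tag{4.1}$$
does, since it satisfies the first part of Proposition 1 for every fixed $p$. With such a loss, whp any algorithm that converges to a root has found the BY estimator, whatever its starting value.

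The robustness property stressed by Croux and Haesbroeck is retained. By their formula (3.1), the influence of a bad leverage point that moves along a ray away from the true hyperplane is of order $s\psi(s)$, where $s$ is its absolute score. This tends to zero for (4.1) and for all losses of Table 1, although more slowly than for (1.3).

Our results do not say that the algorithm of Croux and Haesbroeck fails from a consistent starting value. The spurious minima leave every fixed ball, and we have not studied their basins of attraction. Proposition 2 counts contact sets, and does not bound the number of roots that share one. Discrete covariates, the growth rate at $a=1$, and a complete criterion for losses such that $t^{1+1/q}\rho'(t)$ has no limit are left open.

## 5 Appendix

The constants $c,C>0$ may change from line to line. We write $X\lesssim Y$ for $X\le C(\ln n)^CY$. By (B), $\max_i\|z_i\|\le C\ln n$ whp, and all deterministic estimates are made on this event.

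Put $M=\phi(\infty)$ and $T(s)=M-\phi(s)$. By (1.2), $s^{1+a}\psi(s)$ has the same limit as $t^{1+a}\rho'(t)$ whenever the latter exists. Likewise, $\int_0^\infty T=\int_0^\infty s\psi(s)\,ds$ is finite if and only if $\int_0^\infty t\rho'(t)\,dt$ is. By (2.1), $\phi(-s)\le e^{-s}T(s)$ for $s\ge0$.

We use the Vapnik–Chervonenkis (VC) inequalities in the following form (see Boucheron, Bousquet and Lugosi 2005). Empirical frequencies converge uniformly over half-spaces and slabs, and whp every slab $A$ contains at most $2n\mathbb P(v\in A)+C\ln n$ of the $v_i$.

For each unit vector $\gamma$ we have $\mathbb P(v^\top\gamma<0)>0$. By compactness, there are $c_1,c_2>0$ such that
$$\mathbb P(-c_2<v^\top\gamma<-c_1)\ge2c_1\qquad\text{whenever }\|\gamma\|=1.\tag{5.1}$$

For an index set $I$, let $V_I$ be the matrix with rows $v_i^\top$, $i\in I$, and put $\sigma(I)=\det(V_IV_I^\top)^{1/2}$. Six lemmas precede the proofs of the propositions.

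**Lemma 1.** *Let $0<\eta<R$. Whp there is no root with $\eta\le\|\gamma-\gamma_0\|\le R$, and $L_n$ attains its minimum, and does so only within distance $\eta$ of $\gamma_0$. If $\rho''$ is bounded and continuous, then whp there is exactly one root with $\|\gamma-\gamma_0\|\le R$.*

**Proof.** The argument is standard. The function $L=\mathbb EL_n/n$ satisfies
$$(\gamma-\gamma_0)^\top\nabla L(\gamma)=\mathbb E\big[w(z^\top\gamma)\{F(z^\top\gamma)-F(z^\top\gamma_0)\}\,z^\top(\gamma-\gamma_0)\big]>0$$
for $\gamma\ne\gamma_0$. As $\nabla L_n/n\to\nabla L$ uniformly on compact sets, the first claim follows.

Since $\phi(-u)=\int\psi(s)1(u<-s)\,ds$, the VC inequality gives $L_n/n\to L$ uniformly on $\mathbb R^q$. The function $L$ increases strictly along rays from $\gamma_0$, and this gives the second claim.

Under the extra condition, the Hessians converge uniformly on compact sets. Their limit is continuous and equals the positive definite matrix $\mathbb E[(wF')(z^\top\gamma_0)zz^\top]$ at $\gamma_0$. Hence whp $L_n$ is strictly convex on a small fixed ball around $\gamma_0$. $\square$

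Lemmas 2 and 5 use the condition
$$\liminf_{s\to\infty}s^{1+a}\psi(s)>\ell'>0,\qquad 1/q\le a<1.\tag{5.2}$$
For a root $\gamma$, put $\lambda=\|\gamma\|$, $\mu=\sum_i\psi(-u_i)$ and $t_i=\psi(-u_i)/\mu$. Then $\sum t_i=1$ and $\sum t_iv_i=0$. Multiplying (1.1) by $\gamma$ gives
$$\sum_{u_i<0}|u_i|\psi(|u_i|)=\sum_{u_i>0}u_i\psi(-u_i).\tag{5.3}$$

**Lemma 2.** *Under (5.2), whp every spurious root, with contact set $J$, satisfies*
$$\lambda\ge c(n/\ln n)^{1/a},\qquad\mu\ge c\lambda^{-2},\qquad\sum_it_i|u_i|\le17\ln\lambda,\tag{5.4}$$
$$\sigma(J\setminus j)\,|u_j|\lesssim\ln\lambda\quad(j\in J),\qquad|\det V_J|\lesssim\frac{\ln\lambda}\lambda.\tag{5.5}$$

**Proof.** By Lemma 1 we may assume that $\lambda$ exceeds a large constant. By (5.1) and the VC inequality, at least $c_1n$ margins lie in $(-c_2\lambda,-c_1\lambda)$. Hence $\mu\ge c\lambda^{-2}$, and the left side of (5.3) is at least $cn\lambda^{-a}$.

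Every one-dimensional projection of $x$ has a density bounded by $Ce^{-c|s|}$. It follows that $\mathbb P(|z^\top\gamma|\le k)\le Ck/\lambda$ for all $k>0$. Indeed, this is clear if $\|\beta\|\ge\lambda/2$ or $k\ge\lambda/4$. Otherwise $|\alpha|\ge\lambda/2$, and the probability is zero if $\beta=0$ and at most $Ck\|\beta\|^{-1}e^{-c\lambda/\|\beta\|}\le Ck/\lambda$ if not.

Thus at most $C(nk/\lambda+\ln n)$ margins lie in $[0,k]$. Since $u\psi(-u)\le Ce^{-u/2}$ for $u>0$, the right side of (5.3) is at most $C(n/\lambda+\ln n)$. As $a<1$ and $\lambda$ is large, this proves the bound on $\lambda$. In particular $\lambda\ge n$ for large $n$.

The terms with $u_i>8\ln\lambda$ contribute at most $Cn\lambda^{-4}\le\mu$ to (5.3). So both sides are at most $\mu(8\ln\lambda+1)$, which completes (5.4).

Now number the observations so that $|u_1|\le\dots\le|u_n|$ and $J=\{1,\dots,q\}$. Let $j\le q$. If $|u_j|\le34\ln\lambda$, the first bound in (5.5) holds because $\sigma(J\setminus j)\lesssim1$. Otherwise $\sum_{i\ge j}t_i\le17\ln\lambda/|u_j|<1/2$, and therefore
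$$\sum_{i<j}t_i>\frac12,\qquad\Big\|\sum_{i<j}t_iv_i\Big\|=\Big\|\sum_{i\ge j}t_iv_i\Big\|\lesssim\frac{\ln\lambda}{|u_j|}.$$
The smallest singular value of $V_{J\setminus j}$ is then $\lesssim\ln\lambda/|u_j|$. The others are $\lesssim1$, so the first bound holds again.

Finally, the $j$th column of the adjugate of $V_J$ has norm $\sigma(J\setminus j)$. Cramer's rule gives $\lambda|\det V_J|\le\sum_{j\in J}\sigma(J\setminus j)|u_j|$. $\square$

We next record some identities for a set $J$ written as in (3.1). With $g=(-h,\xi^\top)^\top$,
$$v_i^\top g=m_i,\qquad V_Jg=\delta\mathbf 1,\qquad V_J^\top\tau=\delta\,(0,\xi^\top)^\top,\qquad|\det V_J|=\delta D.\tag{5.6}$$
We use $u=V_J\gamma\in\mathbb R^q$ as coordinates for $\gamma$, and put $r=\tau^\top u=\delta\,\xi^\top\beta$.

The vector $\tilde\gamma=\gamma-rg/\delta$ has slope $\tilde\beta\perp\xi$ and solves $\varepsilon_j(\tilde\alpha+\pi_j^\top\tilde\beta)=u_j-r$ for $j\in J$. This system does not involve $\delta$. So, for shapes in a compact subset of $\mathcal S$, we have $\|\tilde\gamma\|\le C\|u\|$ and
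$$u_i=r\,m_i/\delta+O(\|z_i\|\,\|u\|),\tag{5.7}$$
with a remainder that is linear in $u$. For such shapes, any $p$ of the $\pi_j$ are affinely independent, uniformly, because the only affine dependence among the $\pi_j$ has no zero coefficient.

All sets of shapes below are taken invariant under permutation of the $q$ observations. Given $\lambda_n\to\infty$, put $E_n=n^q/\lambda_n$. For a Borel set $A\subset\mathcal S\times(0,\infty)$, let $|A|$ be its measure under $\nu(d\omega)\,ds$. Let $W_n(A)$ be the number of traps with $\delta\le1$ and $(\omega,\lambda_n\delta)\in A$.

**Lemma 3.** *If $s\le C(1+|h|)$ on $A$, then $\mathbb EW_n(A)/E_n\to|A|<\infty$. Suppose also that the shapes in $A$ lie in a compact subset of $\mathcal S$. Then $W_n(A)$ converges in law to Poisson$(|A|)$ if $E_n=1$, and $W_n(A)/E_n\to|A|$ in probability if $E_n\to\infty$.*

**Proof.** We use a change of variables of Blaschke–Petkantschin type (compare Miles 1971). Differentiate (3.1), writing $\pi_j$ in a moving orthonormal basis of $\xi^\perp$. The component of $dx_j$ along $\xi$ is $dh-\pi_j^\top d\xi+\varepsilon_jd\delta$. The other components are the differentials of the coordinates of $\pi_j$, plus terms in $d\xi$. The Jacobian is thus block triangular, with absolute determinant $D$. Hence
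$$\mathbb EW_n(A)=\binom nq\frac1{\lambda_n}\int_A1(s\le\lambda_n)\,D\prod_jf_{\varepsilon_j}\big(\pi_j+(h+\varepsilon_js/\lambda_n)\xi\big)\,d\omega\,ds,$$
and dominated convergence applies by (B).

The rest is the argument for flat triangles of Silverman and Brown (1978). If $J'$ is counted, each of its points lies within $C/\lambda_n$ of the hyperplane through the other $p$. For $J\ne J'$, condition on all observations except one in $J'\setminus J$. This shows that both sets are counted with probability at most $C\lambda_n^{-2}$.

There are $O(n^{2q-1})$ intersecting pairs, so $\operatorname{Var}W_n(A)\le C(E_n+E_n^2/n)$. This settles the case $E_n\to\infty$.

Each indicator is independent of the family of indicators of the sets disjoint from its own. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the total variation distance from $W_n(A)$ to the Poisson law of equal mean is then at most $2(b_1+b_2)$. Here $b_1$ sums the products of the two probabilities over intersecting pairs, and $b_2$ sums the joint probabilities over distinct intersecting pairs. Both are $O(1/n)$ when $E_n=1$. $\square$

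In Lemmas 4 to 6 we take $\lambda_n=n^{1/a}$ and $b=1/a-1>0$, so that $\lambda_n/n=n^b$. By Lemma 2, there is $C_1\ge1$ such that whp the contact set of every spurious root is *flat*, meaning that
$$|\det V_J|\le(\ln n)^{C_1}/\lambda_n .$$
Put $C_2=2C_1+2$. Fix $k\in(1,\min(2,1/a))$ and put $\chi=(k-1)/(2k)$. A flat set $J$ is called *regular* if it satisfies four conditions:

- **(R1)** $|\det V_J|\ge1/(\lambda_n\ln n)$.
- **(R2)** $\sigma(J\setminus j)\ge(\ln n)^{-C_2}$ for all $j\in J$.
- **(R3)** No $x_i$ with $i\notin J$ is within $n^{-1}(\ln n)^{-C_2}$ of the hyperplane through the first $p$ points of $J$.
- **(R4)** If both responses occur in $J$, then $\big|n^{-1}\sum_{i\notin J,\,m_i<0}|m_i|^{-a}-B\big|\le n^{-\chi}$.

**Lemma 4.** *The number $I_n$ of flat sets that are not regular satisfies $\mathbb EI_n=o(E_n)$.*

**Proof.** Fix $j\in J$, and let $\sigma_0\le\sigma(J\setminus j)$ be $(p-1)!$ times the $(p-1)$-volume of the simplex with vertices $x_i$, $i\in J\setminus j$. For $p=1$, $\sigma_0=1$.

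The number $\sigma_0$ is the product of the distances from each vertex to the affine span of the preceding ones. These spans have codimension at least two, and the planar projections of $x$ have uniformly bounded densities. Successive conditioning gives $\mathbb E\sigma_0^{-3/2}<\infty$.

Moreover, $|\det V_J|$ is $\sigma_0$ times the distance from $x_j$ to the hyperplane through the other points. Hence, for all $\eta,s>0$,
$$\mathbb P(|\det V_J|\le\eta)\le C\eta,\qquad\mathbb P\big(|\det V_J|\le\eta,\ \sigma(J\setminus j)\le s\big)\le C\eta\sqrt s .$$
The expected number of flat sets is thus $O(E_n(\ln n)^{C_1})$. The expected number violating (R1) or (R2) is $O(E_n/\ln n)$.

Given the observations in $J$, (R3) fails with probability at most $C(\ln n)^{-C_2}$. For (R4), note that $\mathbb E|m|^{-ak}\le C$ uniformly in $(\xi,h)$. Independent centered variables satisfy $\mathbb E|\sum X_i|^k\le2\sum\mathbb E|X_i|^k$ for $1\le k\le2$ (von Bahr and Esseen 1965). So (R4) fails with conditional probability at most $Cn^{-(k-1)/2}$. $\square$

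We will use the following consequence of regularity. By (R2), any $p$ rows of $V_J$ have smallest singular value $\gtrsim1$. Let $g'$, with slope of norm one, define the hyperplane in (R3). If $\bar g$ has slope of norm one and $\|V_J\bar g\|\lesssim1/\lambda_n$, then for one choice of sign
$$\|\bar g\mp g'\|\lesssim1/\lambda_n,\qquad z_i^\top\bar g=\pm(1+o(1))\,z_i^\top g',\qquad|z_i^\top\bar g|\gtrsim1/n\qquad(i\notin J).\tag{5.8}$$
All $o(1)$ terms here and below are uniform.

**Lemma 5.** *Under (5.2), whp every regular contact set of a spurious root is a trap with $\delta\le1$ and $\ell'(\lambda_n\delta)^aB\le\Theta$.*

**Proof.** *Step 1: the weights concentrate on $J$.* By (R1) and (5.5), $\lambda\lesssim\lambda_n$. By (R2) and (5.5), $|u_j|\lesssim1$ for $j\in J$. Since $|\alpha|\le|u_j|+\|\beta\|\|x_j\|$, (5.4) gives $\|\beta\|\gtrsim\lambda_n$.

Thus (5.8) applies to $\gamma/\|\beta\|$, and $|u_i|\gtrsim n^b$ for $i\notin J$. With $t_J=(t_j)_{j\in J}$, (5.4) now gives
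$$\sum_{i\notin J}t_i\lesssim n^{-b},\qquad\|V_J^\top t_J\|\lesssim n^{-b}.$$
The first coordinate of $V_J^\top t_J$ is $\sum_Jt_j\varepsilon_j$, so both responses occur in $J$. Also $t_j\gtrsim1$ for each $j\in J$. Indeed, if $t_j\le1/2$, then (R2) gives $\|\sum_{i\in J\setminus j}t_iv_i\|\gtrsim1$, and $t_jv_j$ cancels this vector up to an error $\lesssim n^{-b}$.

*Step 2: $J$ is a trap.* Let the unit vector $t^*$ minimize $\|V_J^\top t^*\|$. The minimum is at most $\|V_J\gamma\|/\lambda\lesssim1/\lambda_n$. By (R2) and interlacing, the other singular values of $V_J$ are $\gtrsim1$. Hence the distance from $t_J$ to the line $\mathbb Rt^*$ is $\lesssim n^{-b}$. As $\|t_J\|\le1$ and $\mathbf 1^\top t_J\to1$, we get $|\mathbf 1^\top t^*|\ge1/2$.

We have $\|g\|\lesssim1$, because the hyperplane $\xi^\top x=h$ passes between points of $J$. By (5.6),
$$\delta/2\le|t^{*\top}V_Jg|\lesssim1/\lambda_n .$$
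Conversely, (R1), (5.6) and $D\lesssim1$ give $\delta\gtrsim1/\lambda_n$.

Since $\|V_J^\top\tau\|=\delta$, the distance from $\tau$ to $\mathbb Rt^*$ is $\lesssim1/\lambda_n$. Comparing sums of coordinates, we find $\|\tau-t_J\|\lesssim n^{-b}$. Hence $\tau_j=(1+o(1))t_j>0$.

*Step 3: the bound on the width.* Apply (5.8) to both $g$ and $\gamma/\|\beta\|$. This gives $|r|=(1+o(1))\delta\|\beta\|\gtrsim1$, and $u_i=(1+o(1))\,rm_i/\delta$ for $i\notin J$. By Step 2, $\sum_Jt_ju_j=(1+o(1))r$.

The terms of (5.3) with $i\notin J$ and $u_i>0$ have a sum smaller than every power of $1/n$. They are therefore negligible compared with $\mu|r|$, and (5.3) becomes
$$(1+o(1))\,\mu r=\sum_{i\notin J,\ u_i<0}|u_i|\psi(|u_i|).$$
In particular $r>0$.

Choose $\ell''$ strictly between $\ell'$ and the lower limit in (5.2). By (5.1), $B\ge c(1+|h|)^{-a}\gtrsim1$. The last display and (R4) then yield
$$\mu r^{1+a}\ge(\ell''-o(1))\,n\delta^aB .$$
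Finally, $\psi(-u_j)=(1+o(1))\mu\tau_j$ for $j\in J$, so $\Theta\ge(1-o(1))\mu r^{1+a}$. Since $n\delta^a=(\lambda_n\delta)^a$, the lemma follows. $\square$

The function $B$ is positive and continuous. The function $\Theta$ is positive and, by its definition as a supremum, lower semicontinuous. Hence
$$\Omega=\{(\omega,s)\in\mathcal S\times(0,\infty):\ \ell s^aB<\Theta\}$$
is open.

**Lemma 6.** *Under the conditions of Proposition 2, let $A\subset\Omega$ be compact. Whp every regular trap with $(\omega,\lambda_n\delta)\in A$ is the contact set of a spurious local minimum.*

**Proof.** Write $\theta=\ell s^aB$. At each point of $A$ we can choose $u^0\in\mathbb R^q$ with $\tau^\top u^0>0$, and then by (2.1) a number $\bar u>\max_ju^0_j$, such that for all $j$
$$\psi(-u_j^0)>\theta\tau_j(\tau^\top u^0)^{-1-a},\qquad\psi(-\bar u)<\theta\tau_j\bar u^{-1-a}.\tag{5.9}$$
These inequalities persist, with a uniform gap, in a neighborhood of that point. By compactness it suffices to treat one such neighborhood, with the fixed box $Q=\prod_j[u_j^0,\bar u]$.

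Let $J$ be a regular trap in this neighborhood, with $s=\lambda_n\delta$. By (5.8), $|m_i|/\delta\gtrsim n^b$ for $i\notin J$. By (5.7), uniformly on $Q$,
$$u_i=(1+o(1))\frac{rm_i}\delta,\qquad\frac{\partial u_i}{\partial u_j}=(1+o(1))\frac{\tau_jm_i}\delta\qquad(i\notin J,\ j\in J).$$
The observations outside $J$ with $m_i>0$ contribute $o(1)$ to the gradient, by (2.1). For those with $m_i<0$, we use $\psi(|u_i|)\sim\ell|u_i|^{-1-a}$ and (R4). This gives
$$\frac{\partial L_n}{\partial u_j}=-\psi(-u_j)+\theta\tau_j\,r^{-1-a}+o(1).$$
On $Q$ we have $\tau^\top u^0\le r\le\bar u$. By (5.9), this derivative is negative on the face $u_j=u_j^0$ and positive on the face $u_j=\bar u$. The minimum of $L_n$ over $Q$ is therefore attained in the interior.

At this local minimum $\|\beta\|\ge r/\delta\ge c\lambda_n$, so it is spurious. Its contact set is $J$, because $|u_i|\gtrsim n^b$ outside $J$. $\square$

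**Proof of Proposition 2.** By Jensen's inequality,
$$(\tau^\top u)^{1+a}\min_j\frac{\psi(-u_j)}{\tau_j}\le\sum_j\psi(-u_j)\max(u_j,0)^{1+a}\le C .$$
Thus $(\Theta/B)^{1/a}\le C(1+|h|)$, and $\Lambda=|\Omega|$ is positive and finite.

Take $\ell'<\ell$, put $A'=\{(\omega,s):\ell's^aB\le\Theta\}$, and let $A\subset\Omega$ be compact. For large $n$, the traps counted by $W_n(A)$ are flat, by (5.6). Lemmas 2, 5 and 6 show that whp
$$W_n(A)-I_n\le N_n^{\min}\le N_n\le W_n(A')+I_n.\tag{5.10}$$
By Lemmas 3 and 4, the expected difference between the outer terms is $(|A'|-|A|+o(1))E_n$. We have $|A'|=(\ell/\ell')^{1/a}\Lambda$, so both $|A'|$ and $|A|$ can be made arbitrarily close to $\Lambda$. Both assertions now follow from Markov's inequality and Lemma 3 applied to $A$. $\square$

For the remaining proofs, fix a compact set $\mathcal K\subset\mathcal S$ with $\nu(\mathcal K)>0$, on which all $f(\pi_j+h\xi)$ are bounded below. Let $\lambda_n\to\infty$, and let $J$ be a trap with shape in $\mathcal K$ and $\delta\le1/\lambda_n$. Given $\kappa,\zeta>0$, call a set $J^+\supset J$ of at most $3q$ observations *isolated* if some $i\notin J^+$ has $m_i<0$ and
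$$|m_i|\ge\kappa\delta\|z_i\|\quad(i\notin J^+),\qquad\sum_{i\notin J^+}T\Big(\frac{|m_i|}{4\delta}\Big)<\zeta .$$

When all coordinates of $u$ are nonnegative, $\|u\|\le Cr$. By (5.7), we can fix $\kappa>16$ so large that isolation implies, for all such $u\ne0$,
$$\frac12\le\frac{u_i}{rm_i/\delta}\le2\qquad(i\notin J^+).\tag{5.11}$$

Put $U(\lambda)=\lambda^{-1}\int_0^\lambda T$. For a new observation and large $n$, (B) gives $\mathbb P(|m|<\kappa\delta\|z\|)\le C/\lambda_n\le CU(\lambda_n)$. Since $T$ decreases, (B) also gives
$$\mathbb E\,T\Big(\frac{|m|}{4\delta}\Big)\le C\int_0^1T(\lambda_ns/4)\,ds\le CU(\lambda_n).$$
Moreover $\mathbb P(m<0)\ge2c_1$. Hence, conditionally on the observations in $J^+$,
$$\mathbb P(J^+\text{ is not isolated})\le CnU(\lambda_n)+o(1),\tag{5.12}$$
where $C$ does not depend on the sequence $\lambda_n$.

**Proof of Proposition 3.** Let $\lambda_n=n/\eta$ with $0<\eta<1$. Then $nU(\lambda_n)\le C\eta$. Consider traps with shape in $\mathcal K$ and $1/2\le\lambda_n\delta\le1$.

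The $j$th *corner* of such a trap is the set of points of its convex hull whose $j$th barycentric coordinate is at least $1-\eta_0$. Here $\eta_0$ is a small constant that does not depend on $\eta$. A *cluster* consists of such a trap and of two further observations in each corner, one with each response.

*Step 1: an isolated cluster gives a local minimum.* By (2.1), the function $2\phi(-s)+\phi(s)$ has derivative $\psi(-s)(e^s-2)$, so it has a strict global minimum at $\ln2$. Let $Q=[1/2,1]^q$. Define $\zeta>0$ so that the minimum of $\sum_j\{2\phi(-u_j)+\phi(u_j)\}$ over the boundary of $Q$ exceeds its minimum over $Q$ by $3\zeta$.

For $u\in Q$, an observation in corner $j$ has score $\varepsilon_ju_j+O(\eta_0)$, of absolute value at most one. For small $\eta_0$, the contribution of the cluster to $L_n$ is therefore within $\zeta/2$ of the above sum.

If the cluster is isolated, (5.11) shows that every other margin keeps its sign on $Q$ and satisfies $|u_i|\ge|m_i|/(4\delta)$. The other observations thus change $L_n$ by less than $\zeta$ over $Q$. So $L_n$ has a local minimum in the interior of $Q$. It is spurious, because $\|\beta\|\ge r/\delta\ge\lambda_n/2$.

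*Step 2: the classification determines the cluster.* Suppose that the minima $\gamma,\gamma'$ obtained from two isolated clusters classify the sample in the same way. Express $\gamma'$ in the coordinates of the first trap. These coordinates are nonnegative, so
$$\lambda_n/2\le\|\beta'\|\le r/\delta+Cr\le4\lambda_nr,$$
and $r\ge1/8$. By (5.11), $|v_i^\top\gamma'|\ge\kappa/16>1$ for every $i$ outside the first cluster. But the members of the second cluster satisfy $|v_i^\top\gamma'|\le1$. The two clusters thus consist of the same observations, and at most $(3q)!$ isolated clusters give the same classification.

*Step 3: there are many isolated clusters.* Let $X_n$ be the number of clusters. Each corner has volume $\eta_0^p\delta D/p!\ge c/\lambda_n$, and $f_\pm$ are bounded below on it if $\eta_0$ is small. By Lemma 3, $\mathbb EX_n\ge c\,\eta^{2q+1}n^p$.

Given one cluster, we bound the expected number of clusters that share an observation with it. In the second cluster, select $p$ members from $p$ different corners, one of them shared. There are $O(n^{p-1})$ choices for these members. For small $\eta_0$ their projections are uniformly affinely independent, so the hyperplane through them passes within $C/\lambda_n$ of every member. Each further member that is not shared thus contributes a factor at most $Cn/\lambda_n\le C$.

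It follows that $\operatorname{Var}X_n\le Cn^{p-1}\mathbb EX_n$, and $X_n\ge\mathbb EX_n/2$ whp. By (5.12) and Markov's inequality, the number of clusters that are not isolated is at most $\mathbb EX_n/4$ with probability at least $1-C\eta-o(1)$. On these events $\Pi_n\ge c\,\eta^{2q+1}n^p$. As $\eta$ is arbitrary, the proposition follows. $\square$

**Proof of Proposition 1.** *Part 1.* Condition (5.2) holds with $a=1/q$ and every $\ell'>0$, and $E_n=1$. The upper bound in (5.10) uses only Lemmas 2 and 5, so it remains valid. With Lemmas 3 and 4 it gives
$$\limsup_n\mathbb P(N_n\ge1)\le|A'|=(\ell')^{-q}\int_{\mathcal S}(\Theta/B)^q\,d\nu .$$
The integral is finite, as in the proof of Proposition 2. Letting $\ell'\to\infty$ shows that whp there is no spurious root. Lemma 1 gives the remaining claim.

*Part 2.* If $T$ is integrable on $(0,\infty)$, Proposition 3 applies. Assume that it is not.

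The hypothesis gives $T(s)=o(s^{-1/q})$, and hence $U(\lambda)=o(\lambda^{-1/q})$. We can therefore choose $\lambda_n=o(n^q)$ with $nU(\lambda_n)\to0$. Take $\zeta=\phi(-1)$ and $J^+=J$. By Lemma 3 and (5.12), the number of isolated traps with shape in $\mathcal K$ and $\delta\le1/\lambda_n$ tends to infinity in probability.

Fix such a trap. Let $k\ge1$ be the number of negative $m_i$, and consider the orthant $O=\{u:\ u_j\ge1\text{ for all }j\in J\}$. By (5.11), on $O$,
$$L_n-kM=\sum_{j\in J}\phi(-u_j)+\sum_{i\notin J,\ m_i>0}\phi(-u_i)-\sum_{m_i<0}T(|u_i|).$$
On the boundary of $O$ this is positive, since the first sum is at least $\zeta$ and the last is less than $\zeta$. It tends to zero as $\|u\|\to\infty$ in $O$.

At $u=s\mathbf 1$, the expression is at most $nMe^{-s}-T(\kappa's)$, where $\kappa'=\max_i|m_i|/\delta$. This is negative for some $s>1$, because $T$ is not integrable. Hence $L_n$ attains its minimum over $O$ at an interior point. This local minimum has $\|\beta\|\ge r/\delta\ge\lambda_n$, so it is spurious.

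By (5.11), the parameters whose margins have the same signs as those of this minimum form exactly the open cone $\{\gamma:\ v_j^\top\gamma>0,\ j\in J\}$. The facets of this cone determine $J$. Different isolated traps therefore give different local minima. $\square$
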